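# Reproving the Ingenia Theorem with parities and counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ingenia Theorem of van Rooij et al. (2024) says that, unless NP ⊆ BPP, no polynomial-time mechanism can learn an algorithm of bounded description length that predicts behaviour non-negligibly better than chance. Its published proof rests on Hirahara's (2022) theorem that learning programs is NP-hard. We give a short, direct proof that does not use that theorem. An instance of exact cover is turned into a distribution whose behaviours are parities of secret bits of the situation. Parseval's identity and a union bound then show that, if there is no cover, no short program does noticeably better than chance. The conclusion is unchanged, and the success probability and the advantage may be any non-negligible functions. One further elementary lemma extends the proof from programs to circuits, feedforward networks and finite state machines.

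*Keywords:* Ingenia Theorem, computational complexity, learning, description length, parity

## Introduction

Calling a learning problem 'intractable' can express three different claims. The learner may have to return a hypothesis of a restricted form, in which case NP-hardness results are classical (Pitt & Valiant, 1988). The learner may return any efficient algorithm, in which case hardness is usually derived from cryptographic assumptions (Kearns & Valiant, 1994). Or the learner may return any efficient program *of at most a given length*. Ko (1991) asked whether this third kind of problem is NP-hard, and Hirahara (2022) proved that it is.

The Ingenia Theorem (van Rooij et al., 2024, Theorem 2) is of the third kind. Its proof shows that a learner could decide a problem called Perfect-vs-Chance, and then cites Hirahara for the hardness of that problem. Nearly all of the work lies behind this citation. Hirahara's argument also yields a large inapproximability factor for program length, and later work has pursued such factors further (Hirahara & Nanashima, 2026; Huang, Ilango, & Ren, 2023). In this paper we show that the Ingenia Theorem needs much less (see Table 1).

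**Table 1.** *The steps of the two proofs.*

| Step | Published proof, including Hirahara (2022) | This paper |
|---|---|---|
| Starting problem | Approximating minimum monotone satisfying assignment, hard by PCP constructions | Exact cover, with no gap |
| Encoding | Secret sharing for monotone formulas, masked by a direct product generator | One parity per set |
| Ruling out short programs | Kolmogorov complexity, reconstruction for the generator, an information extraction lemma | Parseval's identity and a union bound |
| Using the learner | Run it and test its output | The same |

Our ingredients have close precedents. The central idea, to hide shares of the answer behind random keys that a predictor must pay to store, is Hirahara's. Koch, Strassle, and Tan (2024) reduce decoding to weak learning of decision trees, using random combinations of parity checks, a parity gadget and Fourier analysis. Our distribution is theirs, except that each gadget reads a secret random set of positions. That a function can correlate with only a few parities is familiar from list decoding and statistical query learning (Blum et al., 1994; Goldreich & Levin, 1989). What we add is the observation that, for this distribution, that fact alone replaces the algorithmic information theory. We have not seen this argument in the literature.

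### Overview

**ACT 1: Counting the programs** states the problem and the theorem in the setting of the original proof, and explains the new argument. **ACT 2: Changing the language** carries it over to the other description languages that van Rooij et al. name. The Appendix contains the complete proofs.

## ACT 1: Counting the programs

> *[L]earning and compression are two ways of asking whether observed data admit a concise explanation[.]*
>
> — Goldberg, Nanashima, and Oliveira (2026, Section 1.1)

### Formalising the learning problem

Situations are strings $s\in\{0,1\}^n$. Behaviours are elements of $B=\{0,1\}^m$, for a fixed $m$. Each situation has a set $B_s\subsetneq B$ of appropriate behaviours, and a distribution $\mathcal D$ produces pairs $(s,b)$ with $b\in B_s$. Algorithms are described by bit strings in a language $\mathcal L_{\mathcal A}$.

> **AI-by-Learning** (van Rooij et al., 2024)
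>
> *Given:* A length bound $K$ and access to samples from $\mathcal D$.
>
> *Task:* With probability at least $\delta(n)$, output a description of at most $K$ bits of an algorithm $A$ such that
> $$\Pr_{s\sim\mathcal D}[A(s)\in B_s]\ \ge\ |B_s|/|B|+\epsilon(n).$$

The functions $\delta$ and $\epsilon$ are *non-negligible*: for some integer $d\geq 1$, both are at least $n^{-d}$ for all large $n$. We make three conventions of the original proof explicit.

**Distributions.** A mechanism must succeed on every distribution for which the task is feasible. We use this guarantee only when some efficient algorithm of at most $K$ bits is *always* right.

**Time.** Polynomial time means polynomial in $n+K$. The original proof runs the learned algorithm on fresh data, and so does ours. A successful output must therefore be runnable within a fixed polynomial time bound, although the language may also contain slow algorithms.

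**Length.** The original proof sets $K$ equal to the program size in Hirahara's theorem, so its descriptions are *programs* for a standard universal machine. We need one property of these: a fixed efficient algorithm with a string $z$ hard-wired into it has an efficient program of $|z|+O(\log|z|)$ bits.

### Ingenia Theorem

We reduce from the following problem, also known as syndrome decoding.

> **Sparse-Sum** (decision problem)
>
> *Given:* Vectors $v_1,\dots,v_q$ and $t$ over $\mathbb F_2$, and an integer $k\ge1$. A set $I\subseteq\{1,\dots,q\}$ is a *solution* if $\sum_{i\in I}v_i=t$.
>
> *Question:* Is there a solution with $|I|\le k$?

**Theorem 1** (Berlekamp, McEliece, & van Tilborg, 1978). *Sparse-Sum is NP-complete.*

Hardness is immediate from Exact Cover by 3-Sets (Garey & Johnson, 1979). In a universe of $3k$ elements, the indicator vectors of at most $k$ triples sum to the all-ones vector exactly when those triples partition the universe.

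**Theorem 2** (Ingenia Theorem). *A polynomial-time mechanism for AI-by-Learning, for any non-negligible $\delta$ and $\epsilon$, implies* NP ⊆ BPP.

*Proof (sketch).* A situation consists of $q$ tables of bits, one for each vector $v_i$. Each table has a secret random key of $\lambda$ bits, which marks some of its cells. We arrange that the behaviour is the parity of the marked cells in the tables of any solution. A solution of size $k$ thus gives a perfect program of about $k\lambda$ bits.

Conversely, the correlation of any algorithm with the behaviour is a sum of its Fourier coefficients, one for each solution. Suppose that all solutions have size at least $k+1$. Then each of these coefficients is drawn at random from at least $2^{(k+1)\lambda}$ candidates, whose squares sum to at most 1. This leaves room for a union bound over all programs of at most $K=(k+\frac12)\lambda$ bits.

So we run the learner with this $K$ and test whether its output beats chance. The Appendix gives every step. ■

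### Implications

The proof shows where the hardness comes from. Our behaviours are noiseless parities, so Gaussian elimination learns a predictor of about $n$ bits. What is hard is meeting the bound $K$. It stays hard if the learner is handed the sampler and all the keys, because the reduction knows them.

The theorem remains a worst-case statement about distributions. Whether it bears on the particular distribution of human behaviour is disputed (Guerzhoy, 2024), and our proof does not address that question.

## ACT 2: Changing the language

Van Rooij et al. also intend their theorem for languages that express circuits, feedforward neural networks or finite state machines. They do not specify how lengths are measured in these languages.

### What not to expect

Some condition on lengths is needed. If every circuit on $n$ inputs were padded to at least $4^n$ bits, any feasible $K$ would give the learner enough time and space to tabulate the data. We ask only that certain parities be describable at a reasonable cost.

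Let $q$ be a power of two, and let a situation consist of $q$ tables of $q\times q$ bits. A *rule of order $k$* selects at most $k$ tables, marks one cell in each of their rows, and outputs the parity of the marked cells. A *layout* is an injective polynomial-time encoding of such situations as bit strings whose length depends only on $q$.

> **Box 1 — What is a compact language?**
>
> A language is *compact* if there are a layout and an integer $C$ such that, for all large $q$ and all $1\le k\le q$, every rule of order $k$ is computed efficiently from the laid-out situation by a description of at most $Ckq\log_2q$ bits.

Informally, a compact language may spend $O(\log q)$ bits per marked cell.

### Hardness without a universal machine

We encode circuits, networks and automata in the usual way, as lists of gates, weighted connections or transitions, with inputs, nodes and states referred to by binary indices. We make no claim about dense weight matrices, which the original proof does not treat either.

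**Theorem 3.** *The Ingenia Theorem holds for every compact language. These include Boolean circuits, feedforward threshold or ReLU networks, deterministic finite automata, and every language that expresses one of these, or programs, with a constant-factor increase in length.*

*Proof (sketch).* The distribution, its analysis and the test stay the same. To absorb the constant $C$, we start from instances whose smallest solution has size at most $k$ or more than $Ck$. Hardness with such a gap is due to Arora, Babai, Stern, and Sweedyk (1997). The Appendix proves it without PCPs, by an argument of Bhattiprolu, Guruswami, and Ren (2025). ■

## Conclusion

The Ingenia Theorem follows from the NP-completeness of exact cover and one second-moment calculation. That calculation treats a learned algorithm as an arbitrary function and uses its description only for counting. For this reason the same proof serves for programs, circuits, networks and automata. It does not recover Hirahara's large inapproximability factor, which the Ingenia Theorem does not require.

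## APPENDIX

We recall two standard facts, prove Theorem 2, and then prove Theorem 3.

**Parities.** For vectors or matrices $u,s$ over $\mathbb F_2$ of the same shape, $\langle u,s\rangle$ is the sum modulo 2 of their entrywise products. If $u\ne0$, then $\langle u,s\rangle=0$ for exactly half of all $s$. For $h:\mathbb F_2^n\to[-1,1]$, put $\hat h(u)=2^{-n}\sum_s h(s)(-1)^{\langle u,s\rangle}$.

> **Proposition** (Parseval's identity). $\sum_u\hat h(u)^2=2^{-n}\sum_s h(s)^2\le1$.

**Probability.** Besides the union bound and Markov's inequality, we use the following.

> **Proposition** (Hoeffding's inequality). The average of $T$ independent $\{0,1\}$-valued variables differs from its expectation by $\gamma$ or more with probability at most $2e^{-2\gamma^2T}$.

**Normalisations.** We take $m=1$. For larger $m$, append random bits to each behaviour, and call a behaviour appropriate when its first bit is right. Chance level is then still $1/2$. We stop the mechanism and the described algorithms at their polynomial time bounds, and read a missing or invalid answer as 0. The *accuracy* of $A$ is $\Pr[A(s)=b]$.

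### The proof

**Theorem 2** (Ingenia Theorem). *A polynomial-time mechanism for AI-by-Learning, for any non-negligible $\delta$ and $\epsilon$, implies* NP ⊆ BPP.

*Proof.* Let $\mathbb M$ be the mechanism. We use it to decide Sparse-Sum. Given an instance, answer No if Gaussian elimination finds no solution at all. Otherwise, let $\ell$ denote the (unknown) smallest size of a solution. Append zero vectors until $q$ is a power of two that exceeds a sufficiently large constant; this does not change $\ell$. We may assume $k\le q$. Put
$$n=q^3,\qquad \lambda=q\log_2q,\qquad K=(k+\tfrac12)\lambda .$$

**The distribution.** A *key* is a $q\times q$ matrix over $\mathbb F_2$ with exactly one 1 in each row. There are $q^q=2^\lambda$ keys. Choose keys $w=(w_1,\dots,w_q)$ uniformly and independently, once and for all. To draw a sample $(s,b)$ from $\mathcal D_w$:

1. Choose a uniform vector $r$ of the same length as $t$, and set $b=\langle r,t\rangle$.
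2. For each $i$ independently, choose a uniform $q\times q$ matrix $s_i$ subject to $\langle w_i,s_i\rangle=\langle r,v_i\rangle$. Set $s=(s_1,\dots,s_q)\in\mathbb F_2^n$.

For $I\subseteq\{1,\dots,q\}$, let $w_I\in\mathbb F_2^n$ be $w$ with the keys outside $I$ replaced by zero. If $I$ is a solution, then every sample satisfies
$$\langle w_I,s\rangle=\sum_{i\in I}\langle r,v_i\rangle=b. \tag{1}$$
So $s$ determines $b$, and we take $B_s=\{b\}$.

**Yes-instances have a perfect short program.** Let $I$ be a solution with $|I|\le k$. Hard-wire $q$ in unary, the indicator vector of $I$, and the keys in $I$. This gives an efficient program for $s\mapsto\langle w_I,s\rangle$ of at most $k\lambda+O(q)\le K$ bits. By (1) it is always right.

**No-instances have no useful short program.** Here $\ell\ge k+1$, so
$$K\le(\ell-\tfrac12)\lambda. \tag{2}$$
Fix any algorithm $A$, independently of $w$. Let $h(s)=(-1)^{A(s)}$, averaged over the coins of $A$ if it has any. The accuracy of $A$ is $(1+c_w)/2$, where $c_w=\mathbb E_{(s,b)\sim\mathcal D_w}[h(s)(-1)^b]$.

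Given $r$, the probability of the situation $s$ is
$$2^{-n}\prod_{i=1}^q\Bigl(1+(-1)^{\langle w_i,s_i\rangle+\langle r,v_i\rangle}\Bigr)=2^{-n}\sum_{I}(-1)^{\langle w_I,s\rangle+\langle r,\sum_{i\in I}v_i\rangle}.$$
Multiply by $h(s)(-1)^{\langle r,t\rangle}$, sum over $s$, and average over $r$. Only the terms with $\sum_{i\in I}v_i=t$ survive, so
$$c_w=\sum_{I\text{ a solution}}\hat h(w_I).$$
For each solution $I$, the vector $w_I$ is uniform over a set of size $2^{|I|\lambda}\ge2^{\ell\lambda}$. Parseval's identity therefore gives $\mathbb E_w[\hat h(w_I)^2]\le2^{-\ell\lambda}$. There are at most $2^q$ solutions, so by Cauchy–Schwarz,
$$\mathbb E_w[c_w^2]\le2^{2q-\ell\lambda}. \tag{3}$$
By Markov's inequality, $\Pr_w[c_w\ge2^{-q}]\le2^{4q-\ell\lambda}$. There are fewer than $2^{K+1}$ descriptions of at most $K$ bits. By (2) and the union bound, *all* of them have accuracy below $\frac12+2^{-q}$, except with probability at most $2^{4q+1-\lambda/2}=o(1)$ over $w$.

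**The test.** Let $T=n^{2d+1}$. Run $\mathbb M$ independently $T$ times on $\mathcal D_w$ with bound $K$, and discard outputs longer than $K$. Score each remaining output by the fraction of $T$ fresh samples on which it is right. Answer Yes exactly when some score is at least $\frac12+\frac12n^{-d}$. This takes polynomial time.

By Hoeffding's inequality, every score is within $\frac14n^{-d}$ of the corresponding accuracy, except with probability at most $2Te^{-n/8}=o(1)$. On a yes-instance, some run reaches accuracy $\frac12+n^{-d}$, except with probability at most $(1-n^{-d})^T=o(1)$. On a no-instance, every remaining output has accuracy below $\frac12+2^{-q}<\frac12+\frac14n^{-d}$, except with probability $o(1)$. In both cases the answer is correct with probability $1-o(1)\ge 2/3$. Thus Sparse-Sum is in BPP, and NP ⊆ BPP by Theorem 1. ■

### Other languages

The next lemma is needed only for Theorem 3. Its use of rank to control Hamming weight follows Bhattiprolu et al. (2025), who build on Austrin and Khot (2014); we use random measurements in place of their codes. The product step is standard (cf. Arora et al., 1997). We put $\ell=\infty$ when there is no solution.

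**Lemma.** *For every integer $C\ge1$ there is a randomised polynomial-time map from Boolean circuits to Sparse-Sum instances such that, with probability at least $9/10$, we have $\ell\le k$ if the circuit is satisfiable and $\ell>Ck$ if it is not.*

*Proof.* Identify sets with their indicator vectors. A Sparse-Sum instance is then a system of linear equations, and $\ell$ is the least Hamming weight $\ell(Y)$ in its affine solution space $Y$. Gaussian elimination computes equations for any linear image of such a space.

Write the circuit with NAND gates, and give each of its $a$ wires a variable over $\mathbb F_2$. A gate with inputs $z_1,z_2$ and output $z_3$ becomes $z_1z_2+z_3^2=1$, and acceptance becomes $z_{\rm out}^2=1$. These equations have the form $\langle Q_j,zz^{\mathsf T}\rangle=1$. Let $\mathcal X$ be the affine space of symmetric $a\times a$ matrices $X$ with $\langle Q_j,X\rangle=1$ for all $j$. Over $\mathbb F_2$, the symmetric matrices of rank at most 1 are exactly the matrices $zz^{\mathsf T}$. So the circuit is satisfiable if and only if $\mathcal X$ contains a matrix of rank at most 1.

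For independent uniform $f,g\in\mathbb F_2^a$,
$$\Pr[f^{\mathsf T}Xg=1]=\tfrac12\bigl(1-2^{-\operatorname{rank}X}\bigr).$$
This is at most $1/4$ for rank at most 1, and at least $3/8$ otherwise. Draw $1200a^2$ independent pairs $(f_i,g_i)$, and define the linear map $\Phi(X)=(f_i^{\mathsf T}Xg_i)_i$. By Hoeffding's inequality and the union bound, the fraction of ones in every $\Phi(X)$ is within $1/24$ of its expectation, except with probability at most $2^{a^2+1}e^{-4a^2}<1/10$. Then $Y=\Phi(\mathcal X)$ has $\ell(Y)\le350a^2$ if the circuit is satisfiable, and $\ell(Y)\ge400a^2$ if it is not.

It remains to enlarge the ratio $8/7$. For $Y'=\{y':Hy'=t'\}$, let $Y\circ Y'$ consist of the tuples $(Z_i)_i$ for which some $y\in Y$ satisfies $HZ_i=y_it'$ for all $i$. This is a projection of an affine space. Each $Z_i$ with $y_i=1$ lies in $Y'$, and the choice $Z_i=y_iy'$ is allowed for all $y\in Y$ and $y'\in Y'$. Hence $\ell(Y\circ Y')=\ell(Y)\ell(Y')$. Choose a constant $p$ with $(8/7)^p>C$, and output the $p$-fold product of $Y$ with $k=(350a^2)^p$. ■

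*Proof of Theorem 3.* Let the language be compact with constant $C$. Apply the Lemma, and follow the proof of Theorem 2 with $K=Ck\lambda$, presenting each situation in the language's layout.

If $\ell\le k$, then (1) is a rule of order $k$, and compactness supplies a perfect description of at most $K$ bits. If $\ell\ge Ck+1$, then (2) holds, and (3) applies to each algorithm composed with the layout. In the test, replace $n$ by the length of the layout, which lies between $q^3$ and a polynomial in $q$. This decides circuit satisfiability with error at most $1/10+o(1)$, so NP ⊆ BPP.

We now check that the listed languages are compact. For circuits, networks and automata it suffices to compute a rule of order $k\le q$ with $O(kq)$ gates, constant-weight connections or transitions, since each takes $O(\log q)$ bits to list.

*Circuits and networks.* Use a chain of at most $kq$ XOR gates. Each XOR takes a constant number of gates over any complete basis, or a constant number of threshold or ReLU units with constant weights.

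*Automata.* Lay out row $j$ of table $i$ as a separator #, then $i$ and $j$ in $\log_2q$ bits each, then the row. The automaton keeps one parity bit, which is its output, and otherwise proceeds as follows.

1. It waits for #.
2. It reads $(i,j)$ along the prefix tree of the addresses in the selected tables. This tree has at most $2q+2kq$ nodes. If the address leaves the tree, the automaton returns to step 1.
3. It forgets $(i,j)$ and enters one of $q$ counter states, which records the position of the marked cell in that row. It counts down to that cell, adds its bit to the parity, and returns to step 1.

This takes $O(kq)$ states. Writing the three input symbols in binary multiplies that number by a constant.

Programs are compact by the yes-case of Theorem 2. Finally, a constant-factor increase in length changes only $C$. ■
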